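\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amssymb,amsmath}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\algo}[1]{\textsc{Algorithm~#1}}

\title{A Short Analysis of Non-preemptive Speed-scaling\\ for Agreeable Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jobs with release dates, deadlines and works have to be executed without interruption on $m$ identical processors.
A processor at speed $s$ draws power $s^{\alpha}$, where $\alpha>1$, and the total energy is to be minimized.
Bampis, Lucarelli and Nemparis proved that agreeable instances, in which release dates and deadlines come in the same order,
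admit a $(4(2-\frac1m))^{\alpha-1}$-approximation algorithm.
We prove this theorem, with the ratio $(6-\frac2m)^{\alpha-1}$, by an induction of a few lines:
at suitable speeds, list scheduling completes every job by the midpoint between its release date and its deadline.
The speeds can be chosen greedily, so the proof needs no algorithm for the preemptive problem.
Our ratio is never worse than that of the theorem, but it does not reach the ratio $(2-\frac1m)^{\alpha-1}$ found later by a longer analysis.
\end{abstract}

\section{Introduction}

A speed-scalable processor saves energy by running slowly whenever the deadlines permit.
In the usual model, running at speed $s(t)$ costs $\int s(t)^{\alpha}\,dt$ units of energy, for a constant $\alpha>1$.
We consider $m$ such processors and jobs $J_1,\ldots,J_n$.
The job $J_j$ has to receive $w_j$ units of work within its \emph{active interval} $[r_j,d_j]$.
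A schedule is \emph{non-preemptive} if it executes each job in one piece on one processor,
and we look for such a schedule of minimum energy.

An instance is \emph{agreeable} if the jobs can be numbered so that $r_1\le\cdots\le r_n$ and $d_1\le\cdots\le d_n$.
This includes the instances with a common release date or a common deadline.
An instance is a \emph{clique} if all the active intervals share a point.
In three-field notation, the two problems are $S|\mbox{agreeable}|E$ and $S|\mbox{clique}|E$.
The main theorem of Bampis, Lucarelli and Nemparis~\cite{BLN} states that $S|\mbox{agreeable}|E$
has a polynomial-time $(4(2-\frac1m))^{\alpha-1}$-approximation algorithm for all $m\ge1$ and $\alpha>1$.
The purpose of this paper is to give a simpler proof of it.

\subsection{Related work}

Yao et al.~\cite{YDS} introduced the model and solved the preemptive problem on one processor.
On several processors, with preemption and migration, an optimal schedule can be computed in polynomial time
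through maximum flows or linear programming~\cite{AAG,ABKL,BG}.
Albers et al.~\cite{AMS} showed that $S|\mbox{agreeable}|E$ is $\mathcal{NP}$-hard and obtained the ratio $\alpha^{\alpha}2^{4\alpha}$.
The method of Greiner et al.~\cite{GNS} gives a Bell number as the ratio, which also grows faster than exponentially in $\alpha$.

The proof in~\cite{BLN} is a chain of reductions.
An agreeable instance is cut into cliques, and the cliques are contracted until they are disjoint in time.
Each clique is split, according to an optimal preemptive schedule, into an instance with a common deadline and one with a common release date.
These are solved preemptively again, accelerated and list scheduled.

Bampis et al.~\cite{BKLLN} later obtained the better ratio $(2-\frac1m)^{\alpha-1}$.
They accelerate the jobs of an optimal preemptive schedule and apply the Earliest Deadline First (EDF) policy to the whole instance.
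This ratio also follows from the theorem of Phillips et al.~\cite{PSTW} that preemptive EDF with speed $2-\frac1m$
meets all deadlines of a feasible instance (see also~\cite{BMSW}), because EDF does not preempt on agreeable instances (see, e.g.,~\cite{CMS}).
These analyses rest on an intermediate statement which compares the progress of EDF over time with that of a reference schedule.
To prove it, they account separately for the periods with and without an idle processor.

A further route is to remove migration first, and then to remove preemption by reordering the agreeable jobs on each processor.
Migration can be removed with speed $5.83$, even online, by a result of Chan et al.~\cite{CLT}.
Baruah and Fisher~\cite{BF} need speed $4-\frac1m$.
They insert the jobs by increasing length of active interval, and count the load in an interval three times as long.
Recently, Megow and Zondervan~\cite[Corollary~18]{MZ} showed that speed $2$ suffices,
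as a consequence of their theorem that $2m-1$ unit-speed processors suffice.
Combined with~\cite{AAG,ABKL,BG}, these results also lead to ratios of the form $c^{\alpha-1}$.

\subsection{Our contribution}

We apply EDF to the whole instance, as in~\cite{BKLLN}, and prove more than feasibility:
\emph{every job completes in the first half of its active interval}.
This stronger statement is suited to induction.
If an earlier job delays $J_j$, then its midpoint is after $r_j$ and its deadline is at most $d_j$.
So all these jobs live in an interval twice as long as $[r_j,d_j]$, and Graham's list scheduling bound~\cite{Graham} closes the induction.

The proof, given in Section~\ref{section:agreeable}, uses none of the reductions of~\cite{BLN}.
Unlike~\cite{BKLLN,PSTW}, it does not compare the progress of two schedules.
Unlike the route through~\cite{BF,CLT,MZ}, it builds no preemptive schedule that has to be reordered.
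It needs only two obvious inequalities on the execution times.
In Section~\ref{section:times} we optimize over these inequalities greedily, which also removes the dependence on~\cite{AAG,ABKL,BG}.
A reader who accepts those algorithms, as~\cite{BLN,BKLLN} do, can skip that section.

Sections~\ref{section:common} and~\ref{section:clique} recover the other approximation ratios of~\cite{BLN}; the main theorem does not depend on them.
Table~\ref{tbl:results} lists the ratios.
Note that $6-\frac2m\le4(2-\frac1m)$, with equality only for $m=1$.
We do not recover the constant of~\cite{BKLLN}.

\begin{table}[htb]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Problem & Ratio in \cite{BLN} & Ratio proved here\\
\hline\hline
$S|\mbox{agreeable}|E$ & $(8-\frac4m)^{\alpha-1}$ & $(6-\frac2m)^{\alpha-1}$\\
$S|r_j=0,d_j|E$ and $S|r_j,d_j=d|E$ & $(2-\frac1m)^{\alpha-1}$ & $(2-\frac1m)^{\alpha-1}$\\
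$S|\mbox{clique}|E$ & $(4-\frac2m)^{\alpha-1}$ & $(4-\frac2m)^{\alpha-1}$\\
\hline
\end{tabular}
\caption{The guarantees of~\cite{BLN} and of this paper, for all $m\ge1$ and $\alpha>1$.}
\label{tbl:results}
\end{center}
\end{table}

To our knowledge, the midpoint induction is new for this problem. The other tools are known.
The two inequalities are the density and load conditions used in~\cite{BF}.
The greedy procedure adapts the critical intervals of~\cite{YDS}, and its analysis follows Fujishige's for polymatroids~\cite{Fujishige}.
The general idea that the slack of a job limits its interference with later jobs is familiar in real-time scheduling (see, e.g.,~\cite{BCL}).

\subsection{Notation and Preliminaries}

The input consists of integers, with $w_j>0$ and $r_j<d_j$.
We write $E(\mathcal{S})$ for the energy of a schedule $\mathcal{S}$, and $\mathcal{S}^*$ for an optimal non-preemptive schedule.
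If $J_j$ is executed for a total time $x_j$, then by convexity it consumes at least $w_j^{\alpha}x_j^{1-\alpha}$, with equality at constant speed.
For a vector $x$ of positive execution times and a closed interval $I$, let
\[
E(x)=\sum_{j=1}^n w_j^{\alpha}x_j^{1-\alpha}
\qquad\mbox{and}\qquad
x(I)=\sum_{j:\,[r_j,d_j]\subseteq I}x_j .
\]
We call $x$ \emph{admissible} if
\begin{equation}\label{eqn:admissible}
x_j\le d_j-r_j \ \mbox{ for every job } J_j,
\qquad
x(I)\le m|I| \ \mbox{ for every interval } I.
\end{equation}
The execution times of any feasible schedule, preemptive or not, are admissible.

\begin{proposition}\label{prop:times}
For every instance, an admissible vector $e$ with $E(e)\le E(\mathcal{S}^*)$ can be computed in polynomial time.
\end{proposition}

Indeed, one may take the execution times of a minimum-energy schedule with preemption and migration,
which is computable in polynomial time~\cite{AAG,ABKL,BG}.
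The next section gives a direct proof.

\section{Execution Times without Preemptive Scheduling}
\label{section:times}

We slow all the jobs down together, and freeze each job as soon as one of its constraints in~(\ref{eqn:admissible}) becomes tight.
Only the intervals $[r_i,d_k]$ with $r_i<d_k$ need to be checked,
since any interval that contains an active interval can be shrunk to this form without losing a job.

\begin{algorithm}[H]
\algo{Times}
\begin{algorithmic}[1]
\STATE Start with $\lambda=0$ and with no job frozen;
\WHILE{some job is not frozen}
\STATE Increase $\lambda$, keeping $e_j=\lambda w_j$ for the unfrozen jobs, until a constraint involving one of them is tight;
\STATE Freeze all the jobs that appear in a tight constraint;
\ENDWHILE
\RETURN $e$;
\end{algorithmic}
\end{algorithm}

There are at most $n$ rounds, and each examines $O(n^2)$ constraints.
A round multiplies the common denominator of the $e_j$'s by an integer at most $\sum_j w_j$.
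So the algorithm takes polynomial time, and its output is admissible.
Proposition~\ref{prop:times} follows from the next statement, applied to the execution times of $\mathcal{S}^*$.

\begin{proposition}\label{prop:greedy}
The output $e$ of \algo{Times} satisfies $E(e)\le E(x)$ for every admissible~$x$.
\end{proposition}
\begin{proof}
Consider the end of round $k$, and let $F_k$ be the set of indices of the frozen jobs.
If two tight intervals $I$ and $I'$ intersect, then their union is tight, because
\[
e(I\cup I')\ge e(I)+e(I')-e(I\cap I')\ge m|I|+m|I'|-m|I\cap I'|=m|I\cup I'|.
\]
Thus the maximal tight intervals are disjoint, and the frozen jobs are partitioned into the job sets of these intervals and single jobs with $e_j=d_j-r_j$.
Applying~(\ref{eqn:admissible}) to each part gives $\sum_{j\in F_k}x_j\le\sum_{j\in F_k}e_j$.

The jobs that freeze in round $k$ have a common speed $w_j/e_j=s_k$.
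If there are $q$ rounds, then $s_1>\cdots>s_q>s_{q+1}:=0$.
As the convex function $E$ lies above its tangent plane at $e$,
\[
\frac{E(x)-E(e)}{\alpha-1}\ \ge\ \sum_{j=1}^n\Big(\frac{w_j}{e_j}\Big)^{\alpha}(e_j-x_j)
\ =\ \sum_{k=1}^{q}(s_k^{\alpha}-s_{k+1}^{\alpha})\sum_{j\in F_k}(e_j-x_j)\ \ge\ 0 ,
\]
as required.
\end{proof}

\section{Agreeable Instances}
\label{section:agreeable}

Number the jobs so that both the release dates and the deadlines are non-decreasing, and take $e$ from Proposition~\ref{prop:times}.
The algorithm accelerates every job by a factor $\gamma$ and list schedules the jobs in this order.

\begin{algorithm}[H]
\algo{List($\gamma$)}
\begin{algorithmic}[1]
\FOR{$j=1$ to $n$}
\STATE Append $J_j$ to a processor that becomes free first, starting as early as possible but not before $r_j$,
and run it at constant speed for $e_j/\gamma$ time units;
\ENDFOR
\end{algorithmic}
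\end{algorithm}

The energy consumed is $\gamma^{\alpha-1}E(e)\le\gamma^{\alpha-1}E(\mathcal{S}^*)$, so only the deadlines have to be checked.
Let $C_j$ be the completion time of $J_j$, and let $K_j=\{i\le j: C_i>r_j\}$, which contains $j$.
All the jobs before $J_j$ in the list are released by time $r_j$.
Hence, from $r_j$ until $J_j$ starts, all $m$ processors are busy with jobs $J_i$, $i\in K_j\setminus\{j\}$.
This gives Graham's bound
\begin{equation}\label{eqn:graham}
\gamma\,(C_j-r_j)\ \le\ \frac1m\sum_{i\in K_j}e_i+\Big(1-\frac1m\Big)e_j .
\end{equation}

\begin{theorem}\label{thm:agreeable}
For all $m\ge1$ and $\alpha>1$, \algo{List($6-\frac2m$)} is a $(6-\frac2m)^{\alpha-1}$-approximation algorithm for $S|\mbox{agreeable}|E$.
In particular, its ratio is at most $(4(2-\frac1m))^{\alpha-1}$.
\end{theorem}
\begin{proof}
We show by induction on $j$ that $C_j\le(r_j+d_j)/2$.
Let $\ell=d_j-r_j$.
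For every $i\in K_j\setminus\{j\}$ (there is none if $j=1$), the induction hypothesis and $d_i\le d_j$ give
\[
r_i\ \ge\ 2C_i-d_i\ >\ 2r_j-d_j\ =\ r_j-\ell .
\]
So $[r_i,d_i]$ lies in the interval $[r_j-\ell,d_j]$, of length $2\ell$, for all $i\in K_j$ (see Figure~\ref{fig:midpoint}).
By~(\ref{eqn:admissible}), we have $\sum_{i\in K_j}e_i\le2m\ell$ and $e_j\le\ell$.
Now~(\ref{eqn:graham}) yields $(6-\frac2m)(C_j-r_j)\le(3-\frac1m)\ell$, that is, $C_j\le r_j+\ell/2$.
\end{proof}

\begin{figure}[htb]
\begin{center}
\begin{tikzpicture}[xscale=1.2]
\draw[->] (-0.4,0) -- (8.8,0) node[right] {time};
\foreach \x in {0,4,8} \draw[dotted] (\x,-0.1) -- (\x,1.7);
\node[below] at (0,-0.1) {$r_j-\ell$};
\node[below] at (4,-0.1) {$r_j$};
\node[below] at (8,-0.1) {$d_j=r_j+\ell$};
\draw[|-|] (4,0.5) -- (8,0.5);
\node[left] at (4,0.5) {$J_j$};
\draw[|-|] (2,1.2) -- (7.6,1.2);
\node[left] at (2,1.2) {$J_i$};
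\draw[fill=gray!35] (3.5,1.2) rectangle (4.35,1.45);
\node at (4.8,1.2) {$\bullet$};
\node[above right,font=\footnotesize] at (4.5,1.25) {midpoint};
\end{tikzpicture}
\caption{An earlier job that runs after $r_j$ extends less far to the left of $r_j$ than to the right.}
\label{fig:midpoint}
\end{center}
\end{figure}

\section{Common Release Dates or Common Deadlines}
\label{section:common}

For these instances the argument is that of~\cite{BLN}. We only observe that it works for any admissible vector.

\begin{theorem}\label{thm:common}
\emph{\cite{BLN}}
There are $(2-\frac1m)^{\alpha-1}$-approximation algorithms for $S|r_j=0,d_j|E$ and for $S|r_j,d_j=d|E$.
\end{theorem}
\begin{proof}
If all the release dates are $0$, run \algo{List($2-\frac1m$)}.
The active intervals of $J_1,\ldots,J_j$ lie in $[0,d_j]$.
By~(\ref{eqn:admissible}), the right-hand side of~(\ref{eqn:graham}) is at most $(2-\frac1m)d_j$, and so $C_j\le d_j$.
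For a common deadline, reverse the time axis.
\end{proof}

\section{Clique Instances}
\label{section:clique}

As in~\cite{BLN}, each job is executed entirely before or entirely after a common point of the active intervals.
Here a job simply takes the longer side of its own interval, and the vector $e$ is computed only once.

\begin{theorem}\label{thm:clique}
\emph{\cite{BLN}}
There is a $(2(2-\frac1m))^{\alpha-1}$-approximation algorithm for $S|\mbox{clique}|E$.
\end{theorem}
\begin{proof}
Shift time so that all the active intervals contain $0$.
Take $e$ from Proposition~\ref{prop:times}, and let $\gamma=2(2-\frac1m)$.
Apply \algo{List($\gamma$)} to the jobs with $d_j\ge-r_j$, in order of deadline, as if they were released at time $0$.
The original active intervals of such a job $J_j$ and of its predecessors in the list lie in $[-d_j,d_j]$.
So~(\ref{eqn:admissible}) and~(\ref{eqn:graham}), the latter with release date $0$, give
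$\gamma C_j\le2d_j+(1-\frac1m)\,2d_j=\gamma d_j$.
The remaining jobs are scheduled symmetrically, backwards from time $0$.
The two parts do not overlap, and their total energy is $\gamma^{\alpha-1}E(e)\le\gamma^{\alpha-1}E(\mathcal{S}^*)$.
\end{proof}

\end{document}
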